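# Repeated Comparisons Cannot Replace New Opponents: The Limits of Top-$K$ Ranking beyond the BTL Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study top-$K$ ranking of $n$ items when each pair is selected with probability $p$ and every selected pair is compared $L$ times. Under the Bradley–Terry–Luce (BTL) model with fixed dynamic range, Chen, Fan, Ma and Wang showed that the spectral method and the regularized MLE resolve the optimal separation $\sqrt{\log n/(npL)}$. Repeating a comparison is thus as useful as comparing a new pair. We ask how far the parametric assumption behind this result can be weakened.

We determine the minimax separation, up to constant factors, over all strongly stochastically transitive models within entrywise distance $\varepsilon$ of the BTL model, for every $\varepsilon$ and every $L$. When $p\to0$, the BTL rate survives if and only if $\varepsilon=O(L^{-1/2})$. Under transitivity alone, repetitions improve the order of the threshold if and only if both $L\gg1/p$ and $p\gg(\log n/n)^{1/3}$. In that regime the spectral method and the regularized MLE can be polynomially suboptimal, and an elimination algorithm based on common opponents attains the limit. Finally, a shortlist with only $1/p$ extra items restores the BTL rate over the whole transitive class whenever $L\lesssim np/\log n$.

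## 1 Introduction

An experiment that seeks the best $K$ of $n$ items can spend its comparisons in two ways. It can introduce new pairs, or it can repeat pairs that have already met. A standard design separates the two resources: each pair is selected independently with probability $p$, and each selected pair is compared $L$ times. This paper determines when one resource can be exchanged for the other.

### 1.1 Popular approaches

Two lines of work give optimal guarantees for top-$K$ ranking.

1. **Parametric methods.** In the BTL model, item $i$ beats item $k$ with probability $w_i/(w_i+w_k)$. Suppose the scores have a fixed dynamic range and $p\gtrsim\log n/n$. Chen, Fan, Ma and Wang [5] proved that the spectral method of [11] recovers the top $K$ items once the separation between ranks $K$ and $K+1$ exceeds a multiple of $\sqrt{\log n/(npL)}$. They proved the same for the regularized MLE when $L$ is polynomial in $n$. This matches the lower bound of [6].

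2. **Counting.** Shah and Wainwright [14] showed that counting wins is optimal without any parametric assumption. Their result covers the class of strongly stochastically transitive (SST) models, in which a better item does at least as well against every opponent. In their design, however, every single comparison is sampled independently. This agrees with the design above when $L=1$.

Together, these results might suggest that the BTL assumption in [5] is only a convenience. As [5] points out, the design of [14] does not cover small $p$ with large $L$, which is the hardest regime for the parametric theory. This raises two questions. *Does the rate $\sqrt{\log n/(npL)}$ hold under transitivity alone? If not, how accurate must the BTL model be, and what rate takes its place?*

### 1.2 Main contributions

Our main conclusion is the following.

> *On a sparse graph, repetitions can replace new pairs only if the BTL model is accurate to within $L^{-1/2}$, the noise level of a single edge. Under transitivity alone, no number of repetitions improves the order of the threshold when $p\lesssim(\log n/n)^{1/3}$.*

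Both statements come from one minimax formula (Theorem 1). The table lists some special cases at failure probability $n^{-5}$.

| Model and goal | Minimax separation | Source |
|---|---|---|
| BTL, exact recovery | $\sqrt{\frac{\log n}{npL}}$ | [5, 6] |
| SST, exact recovery, $L=1$ | $\sqrt{\frac{\log n}{np}}$ | [14] |
| SST, exact recovery, any $L$ | $\min\Big\{\sqrt{\frac{\log n}{np}},\ \sqrt{\frac{\log n}{np^2L}}+\frac{\log n}{np^2}\Big\}$ | this paper |
| SST, shortlist of $K+\lceil1/p\rceil$ items | $\sqrt{\frac{\log n}{npL}}+\frac{\log n}{np}$ | this paper |

We also extend the entrywise bound of [5] for the spectral method to misspecified models, which shows that the method remains optimal on sparse graphs. On denser graphs we give an example where both methods of [5] order the two best items no better than a coin toss, although a polynomial-time algorithm succeeds with high probability.

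### 1.3 Notation

We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Constants may depend on the dynamic range $\kappa$ below, and on nothing else unless stated. The all-ones vector is $\mathbf 1$, the standard basis vectors are $e_i$, and $\psi(x)=1/(1+e^{-x})$.

## 2 Statistical models and main results

### 2.1 Problem setup

**Comparison probabilities.** Item $i$ beats item $k$ with probability $M_{ik}=1-M_{ki}$, and $M_{ii}=1/2$. The matrix $M$ is *SST* if, of any two rows, one dominates the other entrywise. Items are ranked by
$$\tau_i=\frac1n\sum_kM_{ik}.$$
Let $S^*$ be the set of the top $K$ items, and let $\Delta_K$ be the difference between the $K$th and $(K+1)$th largest values of $\tau$.

**Distance from the BTL model.** Fix a constant $\kappa\ge2$. For $0\le\varepsilon\le1/2$, let $\mathcal C(\varepsilon)$ be the set of SST matrices such that
$$\max_{i,k}\Big|M_{ik}-\frac{w_i^\circ}{w_i^\circ+w_k^\circ}\Big|\le\varepsilon\qquad\text{for some }w^\circ\in[1,\kappa]^n .$$
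The class $\mathcal C(0)$ is the model of [5], and on it $\Delta_K$ has the same order as the separation measure used there. The class $\mathcal C(1/2)$ contains every SST matrix.

**Comparison graph and outcomes.** The edge indicators $A_{ik}=A_{ki}$, $i<k$, are independent Bernoulli$(p)$ variables. On each edge we observe $L$ independent comparisons, and $y_{ik}=1-y_{ki}$ is the fraction won by $i$. We regard the outcomes on non-edges as generated but hidden.

**Goal.** Given an integer $h\ge0$, a procedure outputs a set $\widehat S$ with $|\widehat S|\le K+h$. It *succeeds* if $S^*\subseteq\widehat S$. The case $h=0$ is exact recovery. The *minimax separation* $\Delta_{\rm opt}$ is the infimum of all $\Delta>0$ for which some procedure succeeds with probability at least $1-\delta$ on every $M\in\mathcal C(\varepsilon)$ with $\Delta_K\ge\Delta$.

We use the abbreviations
$$\ell=\log(1/\delta),\qquad\bar\ell=\log(n/\delta),\qquad\sigma=\varepsilon+L^{-1/2},\qquad q=\min\{1,(h+1)p\}.$$
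Our standing assumption is that, for a sufficiently large constant $C_0$,
$$1\le K\le\frac n2,\qquad h\le\frac n{10},\qquad\delta\le\frac1{10},\qquad\frac{C_0\bar\ell}{n}\le p\le\frac12. \tag{1}$$
In particular $n$ is large. There is no restriction on $L$.

### 2.2 Algorithms

#### 2.2.1 The spectral method and the regularized MLE

The spectral method runs a Markov chain that moves from $i$ to $k$ with probability proportional to $A_{ik}y_{ki}$. It ranks the items by the stationary distribution $\pi$, which solves $Q\pi=0$ for the matrix $Q$ given by
$$(Qx)_i=\sum_{k\ne i}A_{ik}(y_{ki}x_i-y_{ik}x_k).$$
Its population version $\pi^*$ solves $\bar Q\pi^*=0$, where $(\bar Qx)_i=\sum_k(M_{ki}x_i-M_{ik}x_k)$. Note that $\mathbb EQ=p\bar Q$.

The regularized MLE ranks the items by the minimizer over $\theta\perp\mathbf 1$ of $\mathcal L(\theta)+\frac\lambda2\|\theta\|_2^2$, where
$$\mathcal L(\theta)=\sum_{i<k}A_{ik}\big\{\log(1+e^{\theta_i-\theta_k})-y_{ik}(\theta_i-\theta_k)\big\}.$$
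The choice in [5] is $\lambda\asymp\sqrt{np\log n/L}$.

#### 2.2.2 Elimination by common opponents

A *$(p',L')$-array* assigns to each ordered pair $(a,k)$ an indicator $A_{ak}\sim$ Bernoulli$(p')$ and an average $y_{ak}$ of $L'$ Bernoulli$(M_{ak})$ variables, all independent. On the diagonal, $y_{aa}=1/2$. The value $y_{ak}$ is observed when $A_{ak}=1$. Lemma 3 shows how to extract such arrays from the data.

Given an array and a set $U$ of $m\ge2$ items, let $\bar y_k$ be the average of the observed values $y_{bk}$ with $b\in U$. The *centered score* of $a\in U$ is
$$s_a=\frac1{n\beta}\sum_{k:\,A_{ak}=1}(y_{ak}-\bar y_k),\qquad\beta=mp'^2\,\mathbb E\frac1{2+\mathrm{Bin}(m-2,p')}. \tag{2}$$
An opponent contributes to $s_a$ only if it has also met another member of $U$.

To set the parameters, let
$$\eta=\frac{\bar\ell}{np}+\frac{\log((h+1)/\delta)}{(h+1)np^2},\qquad\omega_0=C_1\sigma\sqrt{\frac{\bar\ell}{np}},$$
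where $C_1\ge1$ is a large constant. If $L<100$, $\varepsilon^2L<1$ or $\eta>1$, put $T=0$. Otherwise put
$$T=1+\lceil\log_2\log L\rceil,\qquad\rho_*=\max\{\varepsilon\eta,\,1/(\varepsilon L)\},\qquad\rho_0=\varepsilon,$$
and for $1\le t\le T$ define
$$p_t=\frac{2^{t-T}p}8,\quad L_t=\Big\lfloor\frac{2^{t-T}L}8\Big\rfloor,\quad\omega_t=C_116^{T-t}\sqrt{\varepsilon\eta\rho_{t-1}},\quad\rho_t=8C_116^{T-t}\sqrt{\rho_*\rho_{t-1}}. \tag{3}$$

**Algorithm 1.** Split the data into independent samples $0,\dots,T$. Sample $0$ follows the original design with parameters $(p/2,\lceil L/2\rceil)$, and sample $t\ge1$ is a $(p_t,L_t)$-array. Start with accepted set $S=\emptyset$ and undecided set $U=[n]$. For $t=0,\dots,T$:

1. *Score $U$ using sample $t$.* For $t\ge1$, use (2). For $t=0$, use the spectral scores $s=n\pi$ if $\varepsilon\le\frac1{2(1+\kappa)}$, and the counts $s_a=\frac2{np}\sum_{k\ne a}A_{ak}y_{ak}$ otherwise.
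2. *Prune.* Let $K'=K-|S|$, and let $s^{(1)}\ge s^{(2)}\ge\cdots$ be the sorted scores on $U$. Move $a$ from $U$ to $S$ if $s_a>s^{(K'+1)}+2\omega_t$. Delete $a$ from $U$ if $s_a<s^{(K')}-2\omega_t$.
3. *Stop if possible.* If $|S|=K$, output $S$. Otherwise, if $|S|+|U|\le K+h$, output $S\cup U$.

If no round stops, output $S$.

The algorithm requests no new comparisons and runs in time polynomial in $n$ and $L$.

### 2.3 Main results

**Theorem 1 (Minimax separation).** *Assume (1) and $\delta\le1/n$. For all $L\ge1$ and $0\le\varepsilon\le1/2$,*
$$\Delta_{\rm opt}\asymp\sqrt{\frac{\ell}{npL}}+\min\left\{\varepsilon\sqrt{\frac\ell{np}},\ \sqrt{\frac\ell{npqL}}+\frac{\varepsilon\ell}{npq}\right\}. \tag{4}$$
*Algorithm 1 attains this rate.*

The first term is the BTL rate and the second is the cost of misspecification. Taking $\delta=n^{-5}$, as in [5], gives three consequences.

- **Tolerance of the BTL rate.** Let $h=0$ and $p\to0$. The second entry of the minimum exceeds the BTL rate by a factor of at least $p^{-1/2}$. Hence the BTL rate is attainable if and only if $\varepsilon=O(L^{-1/2})$.

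- **The value of repetition.** Let $h=0$ and $\varepsilon=1/2$. Then (4) is of smaller order than its value at $L=1$ if and only if $pL\to\infty$ and $np^3/\log n\to\infty$. The first condition says that the total number of comparisons must far exceed that of a complete round robin. When $np\asymp\log n$, a constant separation is necessary however large $L$ is.

- **Shortlists.** If $h\ge1/p$, then (4) reduces to $\sqrt{\log n/(npL)}+\varepsilon\log n/(np)$. The BTL rate then holds over the whole SST class exactly when $L\lesssim np/\log n$. Raising $h$ further, up to $n/10$, does not change the rate.

The two methods of [5] can miss the threshold (4).

**Theorem 2 (An example where both methods fail).** *Fix $0<\varepsilon\le1/10$. Let $n\to\infty$ with $p\le1/2$, $np/\log n\to\infty$ and $pL\to\infty$. Take sets $J_2\subsetneq J_1\subseteq\{3,\dots,n\}$ with $|J_2|=\lfloor n/2\rfloor$ and $|J_1\setminus J_2|=o(\sqrt{n/p})$. Put $M_{ak}=1-M_{ka}=1/2+\varepsilon$ for $a\in\{1,2\}$ and $k\in J_a$, and let all other entries be $1/2$.*

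*Then $M\in\mathcal C(\varepsilon)$, and item $1$ is the best item, with $\Delta_1=\varepsilon|J_1\setminus J_2|/n$. The spectral method ranks item $2$ above item $1$ with probability tending to $1/2$. So does the regularized MLE, for any $0\le\lambda=o(np)$.*

The proof is in Appendix A. The range of $\lambda$ includes the choice of [5] and the unregularized MLE. For instance, when $p=1/2$ and $L=n$, both methods fail on these matrices at separations $o(n^{-1/2})$, while Algorithm 1 succeeds at separation $C\log n/n$.

### 2.4 The lower bound and the matching guarantees

Theorem 1 rests on three results, proved in Sections 5–7.

**Theorem 3 (Lower bound).** *Assume (1), and that $\delta\le1/n$ or $p\le1/\log n$. Then $\Delta_{\rm opt}$ is at least a constant multiple of the right side of (4). This remains true if $M$ is restricted to have entries in $[1/4,3/4]$.*

**Theorem 4 (Entrywise error of the spectral method).** *Let $M\in\mathcal C(\varepsilon)$ have entries in $[\mu,1-\mu]$ for some $\mu>0$, and allow constants to depend on $\mu$. Then $n(\pi_i^*-\pi_k^*)\asymp\tau_i-\tau_k$ whenever $\tau_i\ge\tau_k$. If $np\ge C\bar\ell$ for a large constant $C$, then with probability at least $1-\delta$ the distribution $\pi$ is unique and*
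$$n\|\pi-\pi^*\|_\infty\lesssim\big(\varepsilon+L^{-1/2}\big)\sqrt{\frac{\bar\ell}{np}}.$$

For $\varepsilon=0$ this is the entrywise bound of [5]. In general, it shows that the spectral method recovers $S^*$ once $\Delta_K\ge C\sigma\sqrt{\bar\ell/(np)}$, without knowing $\varepsilon$. Take $\delta=n^{-5}$ and win probabilities in $[\mu,1-\mu]$ with $\mu\le1/4$. By Theorem 3, the method is then minimax optimal for exact recovery whenever $pL\varepsilon^2\lesssim1$ or $np^3\lesssim\log n$.

**Theorem 5 (Guarantee for Algorithm 1).** *Assume (1). For a large constant $C$, Algorithm 1 succeeds with probability at least $1-\delta$ on every $M\in\mathcal C(\varepsilon)$ with*
$$\Delta_K\ge C\min\Big\{\sigma\sqrt{\bar\ell/(np)},\ \sqrt{\eta/L}+\varepsilon\eta\Big\}. \tag{5}$$

**Proof of Theorem 1.** Theorem 3 gives the lower bound. If $\delta\le1/n$, then $\bar\ell\le2\ell$ and $\eta\le4\ell/(npq)$. Since $\min\{a+b,c\}\le a+\min\{b,c\}$ for $a\ge0$, the right side of (5) is at most a constant multiple of (4). ∎

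### 2.5 Heuristic arguments

This subsection explains (4) informally and is not used in the proofs.

Consider two items on either side of the cutoff. Each meets about $np$ random opponents. After a BTL fit, each observed result carries a model error of order $\varepsilon$ and a sampling error of order $L^{-1/2}$. Averaging over opponents leaves an error of $(\varepsilon+L^{-1/2})/\sqrt{np}$, and repetition reduces only the second part.

The model error nearly cancels when both items meet the same opponent, because transitivity forces their rows to be close on average. But they have only about $np^2$ common opponents, so the sampling error grows to $1/\sqrt{np^2L}$. Moreover, the two rows may differ on only a fraction $\Delta_K/\varepsilon$ of the opponents. One of these must be common, which requires $\Delta_K\gtrsim\varepsilon/(np^2)$.

With a shortlist, a decision is needed only while more than $h+1$ items remain near the cutoff. A fraction of order at least $q$ of each item's opponents is then shared with that group, and $np^2$ becomes $npq$.

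### 2.6 Other related works

Within the BTL model, sharp constants for top-$K$ recovery were found in [3], and entrywise guarantees on arbitrary graphs were recently proved in [16]. Both assume that the model is correct. The work [1] asks how many repetitions within a user–task context make a ranking recoverable when utilities vary across contexts, which is a different sampling problem.

For SST and related isotonic models, [10, 12, 13] estimate the matrix or the permutation under aggregate losses. The identity between $\ell_1$ row distances and differences of row sums, used in Lemma 5, is standard in that literature. For top-$K$ recovery, [14] and, in the active setting, [8] find that parametric assumptions give little or no gain. Theorem 1 shows that under the design of [5] the gain is unbounded.

The closest construction to ours is that of Chen, Gopi, Mao and Schneider [4]. They embed a two-row "domination" problem in an SST matrix to study competitive ratios on the complete graph. We use this embedding idea together with the planted-item argument of [6, 14]. Our source of hardness, the scarcity of common opponents, is absent on the complete graph.

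Algorithm 1 combines known devices. Its accept–reject rule comes from successive elimination [7, 8]. Centering within columns is the intra-block adjustment for incomplete block designs [17], and comparing rows on shared columns is also used in collaborative filtering [9]. Here the undecided set serves as its own control group, which improves as its range of scores shrinks. The proof of Theorem 4 adapts the leave-one-out argument of [5].

## 3 Extension: constant failure probability

Theorem 1 requires polynomially small failure probability, so one may ask whether its logarithms are caused by that requirement. The answer depends on the regime.

**Theorem 6.** *Assume (1) with $h=0$ and $\delta=1/10$.*

*(a) Fix $\alpha\in(0,1)$. If $\min\{pL\varepsilon^2,np^3\}\le n^{-\alpha}$ and $n\ge n_0(\alpha)$, then, with constants depending on $\alpha$,*
$$\Delta_{\rm opt}\asymp\big(\varepsilon+L^{-1/2}\big)\sqrt{\frac{\log n}{np}}.$$

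*(b) If $\min\{pL\varepsilon^2,np^3\}\ge1$ and $p\le1/\log n$, then*
$$\Delta_{\rm opt}\asymp\frac1{\sqrt{np^2L}}+\frac\varepsilon{np^2}.$$

The proof is in Appendix B. Part (b) has no logarithm, unlike the thresholds in [5, 14]. Informally, a logarithm requires many items near the cutoff, and many such items supply one another with common opponents.

## 4 Discussion

Theorem 1 identifies how far the rate of [5] extends within the transitive class. Several questions remain open.

*Adaptation.* Algorithm 1 takes $\varepsilon$ as input. The choice $\varepsilon=1/2$ is always valid, but we have not shown that one procedure attains (4) for all $\varepsilon$ at once.

*Constants.* We keep $\kappa$ fixed and do not determine leading constants. At constant failure probability, Theorem 6 leaves out the window between its two regimes, as well as the range $p>1/\log n$ in part (b).

*Other designs.* The lower bound exploits the small overlap between neighborhoods in an Erdős–Rényi graph. It would be useful to know how the threshold depends on this overlap in general.

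## 5 Analysis for the lower bound

This section proves Theorem 3. The classes $\mathcal C(\varepsilon)$ are nested, so we may assume $\varepsilon\le1/4$. The hypotheses imply $\ell/p\ge\log n$.

### 5.1 Preliminaries

We use two standard facts. For any event $E$, the data processing inequality gives
$$\mathsf{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2. \tag{6}$$
For $x,x'\in[1/4,3/4]$, comparison with the $\chi^2$ divergence gives
$$\mathsf{KL}(\mathrm{Bern}(x)\|\mathrm{Bern}(x'))\le6(x-x')^2. \tag{7}$$

Partition the items into a set $S_0$ of size $K-1$, a set $B$ of $m=2(h+1)$ *candidates*, and the remainder $R$. By (1), $|R|\ge n/4$. We will construct a null law $P_0$ and, for each $a\in B$, a law $P_a$ in which $a$ is promoted to the $K$th place.

Fix a procedure and let $E_a=\{S_0\cup\{a\}\subseteq\widehat S\}$. At most $h+1$ of these events can occur together. Hence, whatever $P_0$ is, some $a\in B$ satisfies
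$$P_0(E_a^c)\ge1/2. \tag{8}$$
Since $\delta\le1/10$, (6) also shows that for any event $F$,
$$P_0(F)\ge0.4\ \text{ and }\ P_a(F)\le\delta\quad\Longrightarrow\quad\mathsf{KL}(P_0\|P_a)\ge0.4\ell-\log2\ge\ell/11. \tag{9}$$

### 5.2 Opponents of hidden difficulty

Draw independent uniform variables $u_k\in[0,1]$ for $k\in R$. For $0<\gamma\le1/2$, define the increasing bijection
$$g(u)=u+\gamma\min\{u,1-u\}$$
of $[0,1]$. Let $f$ be either the *linear profile* $f(u)=u$ or the *step profile* $f(u)=\mathbb 1\{u>1/2\}$.

Under $P_a$, all entries within each of $S_0$, $B$ and $R$ equal $1/2$. Each item of $S_0$ beats each item outside $S_0$ with probability $1/2+\varepsilon$. For $k\in R$,
$$M_{ak}=\tfrac12+\varepsilon f(g(u_k)),\qquad M_{bk}=\tfrac12+\varepsilon f(u_k)\quad(b\in B\setminus\{a\}).$$
Under $P_0$, row $a$ is the same as the other candidate rows. Only comparisons with candidates carry information about $u_k$.

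These matrices are SST. To see this, list $S_0$, then $a$, then the other candidates, then $R$ in increasing order of $u_k$. Since $f$ and $g$ are nondecreasing and $g(u)\ge u$, each row dominates the next. All entries are within $\varepsilon$ of $1/2$, so $M\in\mathcal C(\varepsilon)$. Under $P_a$,
$$\Delta_K=\frac\varepsilon n\sum_{k\in R}X_k,\qquad X_k=f(g(u_k))-f(u_k)\ge0,$$
and $S^*=S_0\cup\{a\}$ whenever this is positive.

Let $\Gamma_a$ be the event that $\sum_{k\in R}(1-A_{ak})X_k\ge n\gamma/64$. Under $P_a$ it implies $\Delta_K\ge\varepsilon\gamma/64$.

**Lemma 1.** *Under either law, $\Gamma_a$ fails with probability at most $e^{-cn}$ for the linear profile, and at most $e^{-cn\gamma}$ for the step profile.*

*Proof.* For the linear profile, $X_k\in[0,\gamma]$ has mean $\gamma/4$. For the step profile, $X_k\in\{0,1\}$ has mean $\gamma/(2+2\gamma)\ge\gamma/4$. In both cases the sum defining $\Gamma_a$ has independent terms and mean at least $n\gamma/32$. The multiplicative Chernoff bound gives the claim. ∎

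Now *augment* the data by revealing $u_k$ for every $k\in R$ with $A_{ak}=0$. The augmented data determine $\Gamma_a$.

**Lemma 2.** *For the augmented data,*
$$\mathsf{KL}(P_0\|P_a)\le\begin{cases}np\gamma^2(1+4qL\varepsilon^2)&\text{for the linear profile,}\\ np(\gamma^2+q\gamma)&\text{for the step profile.}\end{cases}$$

*Proof.* Condition on the graph, which has the same distribution under both laws. For $k\in R$, let block $k$ consist of the outcomes between $k$ and $B$, together with $u_k$ if it is revealed. The blocks are independent. All other outcomes are independent of the blocks and have the same distribution under both laws. The divergence is therefore a sum over blocks, of which there are three kinds.

1. *$k$ is not adjacent to $a$.* The block has the same distribution under both laws.

2. *$k$ is adjacent to $a$ and to no other candidate.* The block is produced by the same random mechanism from $u_k$ under $P_0$ and from $g(u_k)$ under $P_a$. The density of $g(u_k)$ is $1/(1+\gamma)$ on $[0,(1+\gamma)/2]$ and $1/(1-\gamma)$ on the rest of $[0,1]$. By data processing, the block contributes at most
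$$\tfrac{1+\gamma}2\log(1+\gamma)+\tfrac{1-\gamma}2\log(1-\gamma)\le\gamma^2,$$
whatever the value of $L$.

3. *$k$ is shared*, meaning adjacent to $a$ and to another candidate. For the linear profile, reveal $u_k$ and apply (7). The contribution is at most $6L(\varepsilon\gamma/2)^2\le2L\varepsilon^2\gamma^2$.

   For the step profile, the block is produced by the same mechanism from $(f(u_k),f(u_k))$ under $P_0$ and from $(f(u_k),f(g(u_k)))$ under $P_a$. The first pair equals $(0,0)$ or $(1,1)$, each with probability $1/2$. The second takes these values with probabilities $1/(2+2\gamma)$ and $1/2$. The contribution is at most $\frac12\log(1+\gamma)\le\gamma/2$.

A given $k$ is of the second kind with probability at most $p$. It is shared with probability at most $p\min\{1,mp\}\le2pq$. Summing over $k$ proves the lemma. ∎

### 5.3 Proof of Theorem 3

Let $c$ be a small absolute constant. In each step, $a$ is chosen to satisfy (8).

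**Step I: the parametric term.** This step is the argument of [6, 14]. Let $\gamma=c\sqrt{\ell/(npL)}\le1/6$. Use BTL models with two score levels, in which a high item beats a low item with probability $1/2+\gamma$. Their dynamic range is at most $2$. The high items are $S_0$ under $P_0$ and $S_0\cup\{a\}$ under $P_a$.

Under $P_a$ we have $\Delta_K=\gamma$. By (7), $\mathsf{KL}(P_0\|P_a)\le6npL\gamma^2<\ell/11$. Applying (9) to $F=E_a^c$ shows that the procedure fails with probability greater than $\delta$. Hence
$$\Delta_{\rm opt}\gtrsim\sqrt{\ell/(npL)}. \tag{10}$$
This settles the case $\varepsilon=0$, so assume $\varepsilon>0$ from now on.

**Step II: the linear profile.** Take $\gamma=c\sqrt{\ell/(np(1+qL\varepsilon^2))}$. Suppose the procedure succeeds with probability at least $1-\delta$ whenever $\Delta_K\ge\varepsilon\gamma/64$. Then $F=E_a^c\cap\Gamma_a$ satisfies $P_a(F)\le\delta$. By (8) and Lemma 1, $P_0(F)\ge0.4$. But Lemma 2 bounds the divergence by $4c^2\ell$, which contradicts (9). Hence
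$$\Delta_{\rm opt}\gtrsim\min\Big\{\varepsilon\sqrt{\ell/(np)},\ \sqrt{\ell/(npqL)}\Big\}. \tag{11}$$

**Step III: the step profile.** Take $\gamma=c\min\{\sqrt{\ell/(np)},\,\ell/(npq)\}$. Then $n\gamma\ge c\ell/p\ge c\log n$, so Lemma 1 again gives $P_0(\Gamma_a)\ge0.9$. Lemma 2 bounds the divergence by $(c^2+c)\ell$. The argument of Step II yields
$$\Delta_{\rm opt}\gtrsim\min\Big\{\varepsilon\sqrt{\ell/(np)},\ \varepsilon\ell/(npq)\Big\}. \tag{12}$$

The right side of (4) is at most the sum of the right sides of (10)–(12). All the matrices used have entries in $[1/4,3/4]$. ∎

## 6 Analysis for the spectral method

This section proves Theorem 4. Put $w=n\pi^*$ and $\vartheta=\sqrt{\bar\ell/(np)}$. The population chain need not be reversible, so we begin by finding substitutes for the spectral gap and for detailed balance.

### 6.1 Preliminaries

Let $c_i=\sum_kM_{ki}\ge\mu n$. For every vector $x$,
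$$\mu n|x_i|\le|(\bar Qx)_i|+\|x\|_1. \tag{13}$$
If $x\perp\mathbf 1$, then $(\bar Qx)_i=c_ix_i-\sum_k(M_{ik}-\mu)x_k$. Therefore
$$\|\bar Qx\|_1\ge\sum_ic_i|x_i|-\sum_k(c_k-\mu n)|x_k|=\mu n\|x\|_1 .$$
Substituting this into (13) gives
$$\|\bar Qx\|_2\gtrsim n\|x\|_2\quad\text{and}\quad\|\bar Qx\|_\infty\gtrsim n\|x\|_\infty\qquad(x\perp\mathbf 1). \tag{14}$$

Stationarity says that $w_i=N_i/(1-\tau_i)$, where $N_i=\frac1n\sum_kM_{ik}w_k\in[\mu,1]$. Thus $w_i\in[\mu,1/\mu]$. If $\tau_i\ge\tau_k$, transitivity gives $0\le N_i-N_k\le(\tau_i-\tau_k)/\mu$. Hence
$$w_i-w_k=\frac{N_i-N_k}{1-\tau_i}+\frac{N_k(\tau_i-\tau_k)}{(1-\tau_i)(1-\tau_k)}\asymp\tau_i-\tau_k,$$
which is the first claim of the theorem.

Rescale $w^\circ$ to have sum $n$. Then $|M_{ki}w_i^\circ-M_{ik}w_k^\circ|\le2\kappa\varepsilon$, so $\|\bar Q(w^\circ-w)\|_\infty\le2\kappa\varepsilon n$. By (14), $\|w-w^\circ\|_\infty\lesssim\varepsilon$. Detailed balance therefore holds approximately:
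$$|M_{ki}w_i-M_{ik}w_k|\lesssim\varepsilon\qquad\text{for all }i,k. \tag{15}$$

### 6.2 Proof of the entrywise bound

We use $O(n)$ concentration events, each with failure probability at most a small multiple of $\delta/n$.

**Step I: invertibility.** Write
$$Q=\sum_{i<k}A_{ik}(e_i-e_k)(y_{ki}e_i-y_{ik}e_k)^\top .$$
Let $Q^{(i)}$ be obtained by replacing every summand that involves item $i$ by its expectation. Each summand $X$ satisfies $XX^\top,X^\top X\preceq2A_{ik}(e_ie_i^\top+e_ke_k^\top)$. By Lemma 7, $Q$ and all the $Q^{(i)}$ are within $O(np\vartheta)$ of $p\bar Q$ in operator norm. Since $\vartheta$ is small, (14) gives
$$\|Qx\|_2\gtrsim np\|x\|_2,\qquad\|Q^{(i)}x\|_2\gtrsim np\|x\|_2\qquad(x\perp\mathbf 1). \tag{16}$$
In particular, $\pi$ is unique.

Let $v=n\pi$. Let $v^{(i)}$ be a nonnegative solution of $Q^{(i)}x=0$ with sum $n$, chosen as a function of $Q^{(i)}$. It is independent of all edges and outcomes involving $i$.

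**Step II: the contribution of one item.** For a fixed vector $x$, let $Y_{ik}=y_{ki}x_i-y_{ik}x_k$ and $\xi_{ik}=A_{ik}Y_{ik}-p\,\mathbb EY_{ik}$. Then
$$((Q-p\bar Q)x)_i=\sum_{k\ne i}\xi_{ik},\qquad(Q-Q^{(i)})x=\sum_{k\ne i}\xi_{ik}(e_i-e_k).$$
We have
$$Y_{ik}=(M_{ki}x_i-M_{ik}x_k)+(y_{ki}-M_{ki})(x_i+x_k).$$
By (15), $Y_{ik}$ has scale $b=\sigma+\|x-w\|_\infty$ in the sense of Appendix C. Applying Lemma 6 to $A_{ik}Y_{ik}$ and to $A_{ik}Y_{ik}^2$ gives $|\sum_k\xi_{ik}|\lesssim np\vartheta b$ and $\sum_k\xi_{ik}^2\lesssim npb^2$. Therefore
$$|((Q-p\bar Q)x)_i|+\|(Q-Q^{(i)})x\|_2\lesssim np\,\vartheta\,(\sigma+\|x-w\|_\infty). \tag{17}$$
We use (17) with $x=w$ and, by independence, with $x=v^{(i)}$.

**Step III: leaving one item out.** Since $Q(v-w)=-(Q-p\bar Q)w$, (16) and (17) give
$$\|v-w\|_2\lesssim\sqrt n\,\vartheta\sigma .$$
Since $Q(v-v^{(i)})=-(Q-Q^{(i)})v^{(i)}$, they also give $\|v-v^{(i)}\|_2\lesssim\vartheta(\sigma+\|v^{(i)}-w\|_\infty)$. By the triangle inequality and the smallness of $\vartheta$,
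$$\|v-v^{(i)}\|_2\lesssim\vartheta(\sigma+\|v-w\|_\infty).$$

Row $i$ of $Q^{(i)}$ equals row $i$ of $p\bar Q$, so $(\bar Q(v^{(i)}-w))_i=0$. By (13), $|v_i^{(i)}-w_i|\lesssim\|v^{(i)}-w\|_2/\sqrt n$. Altogether,
$$|v_i-w_i|\lesssim\|v-v^{(i)}\|_2+\frac{\|v-w\|_2}{\sqrt n}\lesssim\vartheta\sigma+\vartheta\|v-w\|_\infty .$$
Taking the maximum over $i$ and absorbing the last term completes the proof. ∎

## 7 Analysis for the elimination algorithm

This section proves Theorem 5.

### 7.1 Preliminaries

**Lemma 3 (Splitting).** *The independent samples required by Algorithm 1 can be generated from the data. Moreover, $L_t\ge2^{t-T}L/16$ for $1\le t\le T$.*

*Proof.* Each unordered pair needs $2T+1$ independent indicators: one of mean $p/2$, and two of mean $p_t$ for each $t\ge1$. The probability $\tilde p$ that at least one is nonzero is at most $p/2+2\sum_tp_t\le p$. If the pair is an edge, then with probability $\tilde p/p$ draw the indicators from their joint law conditioned on not all being zero. In all other cases set them to zero. This produces the required joint law, and only edges receive a nonzero indicator.

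Give each indicator its own block of the $L$ comparisons. This is possible because $2\sum_tL_t<L/2$. Diagonal entries require no data. Finally, if $T\ge1$, then $L\ge100$ and $2^{T-1}\le2\log L$. Thus $2^{t-T}L/8\ge1$, and rounding down loses at most a factor of two. ∎

**Lemma 4 (Pruning).** *Suppose $S\subseteq S^*\subseteq S\cup U$ and $1\le K'<|U|$. Let $z$ be a vector with $|s_a-z_a|\le\omega$ on $U$ and*
$$G:=\min_{a\in U\cap S^*}z_a-\max_{a\in U\setminus S^*}z_a>0 .$$
*After pruning with tolerance $\omega$, we still have $S\subseteq S^*\subseteq S\cup U$. The values of $z$ on the new $U$ lie in an interval of length $8\omega$. If $G>4\omega$, the new $U$ is empty.*

*Proof.* Corresponding order statistics of $s$ and $z$ on $U$ differ by at most $\omega$. An accepted item thus has $z_a>z^{(K'+1)}$ and belongs to $S^*$. A deleted item has $z_a<z^{(K')}$ and does not. An item that stays undecided satisfies
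$$z^{(K')}-4\omega\le z_a\le z^{(K'+1)}+4\omega .$$
This interval has length at most $8\omega$. If $G>4\omega$, it contains no value at least $z^{(K')}$ and no value at most $z^{(K'+1)}$. ∎

The next lemma shows that the centered scores become more accurate as the range of $\tau$ on $U$ shrinks.

**Lemma 5 (Centered scores).** *Let $M\in\mathcal C(\varepsilon)$. Let $U$ be a fixed set of $m\ge2$ items on which $\tau$ has range at most $\min\{\rho,\varepsilon\}$ and mean $\bar\tau$. For $\nu>0$, put $q'=\min\{1,mp'\}$ and $\eta'=\nu/(np'q')$. With probability at least $1-2me^{-\nu}$, the scores (2) satisfy*
$$\max_{a\in U}|s_a-(\tau_a-\bar\tau)|\lesssim\sqrt{\eta'(\varepsilon\rho+1/L')}+\eta'\big(\varepsilon+1/\sqrt{L'}\big).$$

*Proof.* Let $D_k=\max_{a,b\in U}|M_{ak}-M_{bk}|$. By transitivity, the best and worst members of $U$ attain this maximum for every $k$. Hence $\sum_kD_k\le n\rho$.

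In the BTL matrix defined by $w^\circ$, the entries of rows $a$ and $b$ differ by amounts that have a common sign and are all of order $|w_a^\circ-w_b^\circ|$. Each of these differences is therefore at most a constant times their average. For $a,b\in U$, that average has absolute value at most $|\tau_a-\tau_b|+2\varepsilon\le3\varepsilon$. It follows that
$$\max_kD_k\lesssim\varepsilon,\qquad\sum_kD_k^2\lesssim n\varepsilon\rho. \tag{18}$$

Fix $a\in U$ and let $n_k=\sum_{b\in U}A_{bk}$. With the convention $0/0=0$, we have $n\beta s_a=\sum_kZ_k$, where the variables
$$Z_k=\sum_{b\in U\setminus\{a\}}\frac{A_{ak}A_{bk}}{n_k}(y_{ak}-y_{bk})$$
are independent. Since $\mathbb E[A_{ak}A_{bk}/n_k]=\beta/m$, we obtain $\mathbb Es_a=\tau_a-\bar\tau$. By Jensen's inequality,
$$\beta\ge\frac{mp'^2}{2+mp'}\ge\frac{p'q'}3.$$

The variable $Z_k$ vanishes unless $A_{ak}=1$ and $n_k\ge2$. This event has probability at most $p'q'$. Given the indicators, the mean of $Z_k$ has absolute value at most $D_k$. Its fluctuation is a linear combination of the independent variables $y_{bk}-M_{bk}$, with coefficient vector of Euclidean norm at most one. So for all integers $j\ge2$,
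$$\mathbb E|Z_k|^j\le j!\cdot Cp'q'\big(D_k^2+1/L'\big)\Big(C\big(\varepsilon+1/\sqrt{L'}\big)\Big)^{j-2}.$$
Apply Lemma 6 using (18), divide by $n\beta$, and take a union bound over $a$. ∎

### 7.2 Proof of Theorem 5

**Step I: the initial round.** If $\varepsilon\le\frac1{2(1+\kappa)}$, then Theorem 4 applies with $\mu=\frac1{2(1+\kappa)}$, and we put $z=n\pi^*$. Otherwise $\sigma\gtrsim1$, and we apply Lemma 6 to the counts, with $z_a=\tau_a-\frac1{2n}$. In both cases $\|s-z\|_\infty\le\omega_0$ with probability at least $1-\delta/2$. Also, differences of $z$ have the same sign and order as differences of $\tau$.

If $\Delta_K\ge C\sigma\sqrt{\bar\ell/(np)}$, Lemma 4 shows that round $0$ outputs $S^*$. This settles the case $T=0$. Indeed, since $\eta\ge\bar\ell/(np)$, each of the conditions $L<100$, $\varepsilon^2L<1$ and $\eta>1$ implies
$$\sqrt{\eta/L}+\varepsilon\eta\gtrsim\sigma\sqrt{\bar\ell/(np)}.$$

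It remains to treat $T\ge1$ and $\Delta_K\ge C(\sqrt{\eta/L}+\varepsilon\eta)$. Now $\sigma\le2\varepsilon$. After round $0$, the range of $\tau$ on $U$ is $O(\omega_0)$. This is at most $\varepsilon=\rho_0$ when $C_0$ is large enough relative to $C_1$.

**Step II: induction over rounds.** We have $\varepsilon\eta\le\rho_*\le\rho_0$. By (3), $\rho_t\ge\rho_*$ and $\rho_t\ge8\omega_t$ for all $t\ge1$.

Suppose round $t$ begins with $S\subseteq S^*\subseteq S\cup U$, and with $\tau$ having range at most $\min\{\rho_{t-1},\varepsilon\}$ on $U$. The algorithm has not stopped, so $K'\ge1$ and $m=|U|\ge K'+h+1$. The function $x\mapsto\log(x/\delta)/x$ is decreasing for $x\ge1$, and therefore
$$\frac{\log(m/\delta)}{np\min\{1,mp\}}\le\eta .$$

The set $U$ is independent of sample $t$. Write $j=T-t$ and apply Lemma 5 with $\nu=\log(2^{j+3}m/\delta)$. Then $\eta'\lesssim8^j\eta$ and $1/L_t\lesssim2^j/L$. Except with probability $2^{-j-2}\delta$, the error of the scores is at most a constant times
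$$4^j\sqrt{\eta(\varepsilon\rho_{t-1}+1/L)}+16^j\eta(\varepsilon+L^{-1/2})\lesssim16^j\sqrt{\varepsilon\eta\rho_{t-1}}.$$
Here we used $1/L\le\varepsilon\rho_{t-1}$, $L^{-1/2}\le\varepsilon$ and $\varepsilon\eta\le\rho_{t-1}$. For large $C_1$, the error is thus at most $\omega_t$.

Lemma 4, with $z=\tau-\bar\tau\mathbf 1$, now gives the induction hypothesis for round $t+1$. The failure probabilities of all rounds, including round $0$, sum to at most $\delta$. If the algorithm stops at any point, its output contains $S^*$.

**Step III: the final tolerance.** Put $x_t=\log(\rho_t/\rho_*)$. By (3),
$$x_t=\tfrac12x_{t-1}+\log(8C_1)+(T-t)\log16,\qquad x_0\le\log(\varepsilon^2L)\le2^{T-1}.$$
Consequently,
$$x_{T-1}\le1+\sum_{i\ge0}2^{-i}\big(\log(8C_1)+(i+1)\log16\big)=O(1).$$
Hence $\omega_T\lesssim\sqrt{\varepsilon\eta\rho_*}\le\sqrt{\eta/L}+\varepsilon\eta$, and so $\Delta_K>4\omega_T$. If round $T$ is reached, Lemma 4 shows that it empties $U$ and outputs $S^*$. ∎

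## Appendix A. Proof of Theorem 2

The matrix is SST for the order $1$, $2$, $\{3,\dots,n\}\setminus J_1$, $J_1\setminus J_2$, $J_2$. Its entries are within $\varepsilon$ of $1/2$, and the value of $\Delta_1$ is immediate.

Let $R=\{3,\dots,n\}$. For $a\in\{1,2\}$, put
$$d_a=\sum_{k\in R}A_{ak}=np+O_P(\sqrt{np}),\qquad W_a=\frac1{d_a}\sum_{k\in R}A_{ak}y_{ak}.$$
Let $\bar M_a$ be the mean of $M_{ak}$ over $k\in R$. Then
$$d_a(W_a-\bar M_a)=\sum_{k\in R}(A_{ak}-p)(M_{ak}-\bar M_a)+O_P\big(\sqrt{np/L}\big).$$
The sums for $a=1,2$ are independent and have bounded terms. Each has variance $(1+o(1))np(1-p)\varepsilon^2/4$. Since $L\to\infty$ and $\bar M_1-\bar M_2=o((np)^{-1/2})$, the central limit theorem gives
$$\sqrt{np/(1-p)}\,(W_1-W_2)\Rightarrow N(0,\varepsilon^2/2).$$
It therefore suffices to find, for each method, a strictly increasing and possibly random function $\phi$ such that
$$\phi(\text{estimated score of }a)=W_a+o_P\big((np)^{-1/2}\big),\qquad a=1,2. \tag{19}$$

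For $k\in R$, let $r_k=\sum_{l\in R\setminus\{k\}}A_{kl}(1/2-y_{kl})$. Then $\|r\|_2=O_P(n\sqrt{p/L})=o_P(np)$, because $pL\to\infty$. Below, $b$ denotes a vector on $R$ with $|b_k|\lesssim A_{1k}+A_{2k}$, so that $\|b\|_2=o_P(np)$. All bounds hold with probability tending to one.

**The spectral method.** By Theorem 4, all entries of $\pi$ are of order $1/n$. Let $v$ be the multiple of $\pi$ whose mean over $R$ is one, and let $x=v_R-\mathbf 1$. Let $Q_R$ be the matrix $Q$ built from the data within $R$. The stationarity equations on $R$ read $Q_Rx=b-2r$. Applying (16) to $Q_R$ gives $\|x\|_2=o_P(1)$.

The stationarity equation at $a$ is
$$\sum_{k\in R}A_{ak}\big\{(1-y_{ak})v_a-y_{ak}(1+x_k)\big\}=O(1).$$
Divide by $d_a(1+v_a)$ and use $\sum_kA_{ak}|x_k|\le\sqrt{d_a}\,\|x\|_2$. This gives (19) with $\phi(v)=v/(1+v)$.

**The regularized MLE.** By Lemma 7, the Laplacians of the graph and of its restriction to $R$ have spectral gap $(1+o_P(1))np$. The first two entries of $\nabla\mathcal L(0)$ equal $-(1+o_P(1))\varepsilon np/2$, and the remaining entries have norm $o_P(np)$. Thus $\|\nabla\mathcal L(0)\|_2\le np/10$.

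On the unit ball, $\psi'(\theta_i-\theta_k)\ge\psi'(\sqrt2)>1/7$. The radial derivative of the objective on the unit sphere of $\mathbf 1^\perp$ is therefore at least $(1/7-1/10-o_P(1))np>0$. By convexity, the minimizer $\theta$ exists and satisfies $\|\theta\|_2<1$.

Let $\bar\theta$ be the mean of $\theta$ over $R$, and let $x=\theta_R-\bar\theta\mathbf 1$. Let $\mathcal L_R$ be the loss built from the data within $R$. The optimality conditions on $R$ read
$$\nabla\mathcal L_R(x)-\nabla\mathcal L_R(0)+\lambda(x+\bar\theta\mathbf 1)=b-r .$$
Taking the inner product with $x\perp\mathbf 1$ gives $np\|x\|_2\lesssim\|b-r\|_2$. Hence $\|x\|_2=o_P(1)$.

The optimality condition at $a$ is
$$\sum_{k\in R}A_{ak}\big\{\psi(\theta_a-\bar\theta-x_k)-y_{ak}\big\}+\lambda\theta_a=O(1).$$
Divide by $d_a$ and bound the effect of $x$ as before. Since $\lambda=o(np)$, we have $\lambda|1/d_a-1/(np)|=o_P((np)^{-1/2})$. This gives (19) with $\phi(z)=\psi(z-\bar\theta)+\lambda z/(np)$. ∎

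## Appendix B. Proof of Theorem 6

**Part (b).** Since $p\le1/\log n$, we have $\eta\asymp1/(np^2)$, and Theorem 5 gives the upper bound. The other hypotheses say that $1/\sqrt{np^2L}$ and $\varepsilon/(np^2)$ are both at most $\varepsilon/\sqrt{np}$. Theorem 3 then gives the lower bound.

**Part (a).** Theorem 5 gives the upper bound. For the lower bound, assume $\varepsilon\le1/4$ as before. Use the constructions of Section 5 with $m=\lceil n^{\alpha/4}\rceil$ candidates. The events $E_a$ are now disjoint, so some $a$ has $P_0(E_a)\le1/m$. By (6), for large $n$ every law $P$ with $P(E_a)\ge1/2$ satisfies
$$\mathsf{KL}(P\|P_0)\ge\frac{\alpha}{10}\log n. \tag{20}$$

The two-level BTL models have $\mathsf{KL}(P_a\|P_0)\le6npL\gamma^2$. Hence (20) gives $\Delta_{\rm opt}\gtrsim\sqrt{\log n/(npL)}$.

Next let $\varepsilon>0$ and $\gamma=c\sqrt{\alpha\log n/(np)}$ with $c$ small. Suppose the procedure succeeds with probability at least $0.9$ whenever $\Delta_K\ge\varepsilon\gamma/64$. By Lemma 1, $P_a(E_a)\ge0.9-o(1)$ for either profile. In the direction needed for (20), a block of the second kind contributes at most $-\frac12\log(1-\gamma^2)\le\gamma^2$. A given $k$ is shared with probability at most $mp^2$.

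- If $pL\varepsilon^2\le n^{-\alpha}$, use the linear profile. The proof of Lemma 2 gives
$$\mathsf{KL}(P_a\|P_0)\le np\gamma^2(1+2mpL\varepsilon^2)\le3np\gamma^2,$$
which contradicts (20).

- If $np^3\le n^{-\alpha}$, use the step profile. Define $\tilde P$ like $P_a$, except that the outcomes between $a$ and each shared $k$ are generated from $f(u_k)$. The two laws can be coupled to agree unless some shared $k$ has $X_k=1$. This has probability at most $nmp^2\gamma\le m\sqrt{np^3\log n}=o(1)$, so $\tilde P(E_a)\ge1/2$. Shared blocks now contribute nothing to the divergence. Thus $\mathsf{KL}(\tilde P\|P_0)\le np\gamma^2$, which again contradicts (20).

In both cases $\Delta_{\rm opt}\gtrsim\varepsilon\sqrt{\log n/(np)}$. ∎

## Appendix C. Bernstein's inequalities

We say that $Y$ has *scale* $b$ if $\mathbb E|Y|^j\le(Cb\sqrt j)^j$ for all $j\ge1$. By Hoeffding's inequality, a linear combination of independent variables $y_{ik}-M_{ik}$ whose coefficient vector has Euclidean norm at most one has scale $L^{-1/2}$.

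**Lemma 6** ([2, Theorem 2.10]). *Let $X_k$ be independent real variables with $\sum_k\mathbb E|X_k|^j\le\frac{j!}2Vb^{j-2}$ for all integers $j\ge2$. For every $\nu>0$,*
$$\mathbb P\Big(\Big|\sum_k(X_k-\mathbb EX_k)\Big|\ge\sqrt{2V\nu}+b\nu\Big)\le2e^{-\nu}.$$

**Lemma 7** ([15, Theorem 1.6]). *Let $X_k$ be independent centered $n\times n$ matrices with $\|X_k\|\le b$. Suppose $\|\sum_k\mathbb EX_kX_k^\top\|\le V$ and $\|\sum_k\mathbb EX_k^\top X_k\|\le V$. For every $x>0$,*
$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2V+2bx/3}\Big).$$
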